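\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\normalfont\filcenter}{\large\Roman{section}.}{.7em}{\large\scshape}
\titleformat*{\paragraph}{\itshape\mdseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

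\title{\bfseries\scshape A hierarchy of large deviation speeds for Hadamard products of Gaussian sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study atypical eigenvalue distributions of $M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}X^{(i)\top}$. Here $k\ge2$ is fixed, $d_1\le\dots\le d_k$ tend to infinity, $n/(d_1\cdots d_k)\to\gamma\in(0,\infty)$, and the $X^{(i)}$ are independent, with i.i.d.\ centered Gaussian rows whose covariances have bounded norms and convergent spectra. If the covariances also have bounded inverses, every atypical law compatible with the rank of $M$ is approached with probability $e^{-\Theta(nd_j)}$, for an index $j$ that we identify. If $d_1=o(d_2)$, the eigenvalue distribution satisfies a full large deviation principle with speed $nd_1$.
\end{abstract}

\section{Introduction and main results}

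The theorem of Marchenko and Pastur \cite{MP} describes the typical spectrum of $\frac1dXX^\top$, for $X\in\R^{n\times d}$ with $n$ and $d$ proportional. For Gaussian entries, atypical spectra are understood as well. After the work of Ben Arous and Guionnet on Wigner matrices \cite{BG}, Hiai and Petz \cite{HP} proved a large deviation principle for Wishart matrices, and Guionnet and Zeitouni \cite{GZ02} allowed a nontrivial covariance. The speed in these results is $n^2$, the order of the number of independent entries. Slower speeds appear when the entries have heavier tails \cite{BC,Gro} or are sparse \cite{Aug}.

Entrywise products of sample covariance matrices occur in the neural tangent kernel \cite{BP} and as Gram matrices of random product states \cite{AHH}. For isotropic factors of a common dimension, the Marchenko--Pastur law was established in \cite{AHH,Lyt}; see \cite{CYY} for a growing number of factors and \cite{AB} for two factors of different dimensions. Lytova \cite{Lyt} also bounded the variance of linear statistics and proved a central limit theorem for two factors. Benigni and Zaklani \cite{BZ} found the limiting spectrum of
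\[
M=\bigodot_{i=1}^k\frac1{d_i}X^{(i)}X^{(i)\top},\qquad X^{(i)}\in\R^{n\times d_i},
\]
for any fixed number of factors, with general covariances and no constraint on the ratios $d_i/d_j$.

Their theorem is a law of large numbers, and we ask how far it can be sharpened. We prove lower bounds on the probability that the spectrum of $M$ is close to a different law, together with matching upper bounds. We work in the Gaussian case of their model.

\begin{assumption}\label{a:rows}
The integer $k\ge2$ is fixed. The $p$-th row of $X^{(i)}$ is $\Sigma_i^{1/2}g_p^{(i)}$, where the $g_p^{(i)}\in\R^{d_i}$ are independent standard Gaussian vectors. The matrices $\Sigma_i$ are deterministic, $0\preceq\Sigma_i\preceq C_0\Id$, and the eigenvalue distribution of $\Sigma_i$ converges weakly to a measure $\mu_i$.
\end{assumption}

\begin{assumption}\label{a:dims}
We have $d_1\le\dots\le d_k$ and, as $n\to\infty$, $d_1\to\infty$ and $n/N\to\gamma\in(0,\infty)$, where $N=d_1\cdots d_k$.
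\end{assumption}

Let $\mathcal P$ be the space of probability measures on $[0,\infty)$ with the weak topology, and let $\mu_M\in\mathcal P$ be the empirical eigenvalue distribution of $M$. Write $\circledast$ for classical multiplicative convolution and set
\[
\nu_j=\mu_{j+1}\circledast\dots\circledast\mu_k,\qquad 0\le j\le k-1 .
\]
For compactly supported $\nu\in\mathcal P$, let $\MP(\nu)$ be the law whose Stieltjes transform $G$ solves
\begin{equation}\label{eq:mp}
z=-\frac1{G(z)}+\int\frac{v\,\nu(\mathrm dv)}{1+\gamma vG(z)} .
\end{equation}
The limit of $\mu_M$ is $\mu_*=\MP(\nu_0)$ \cite[Theorem 1.5]{BZ}.\footnote{The fixed-point equation printed in \cite{BZ} has the form that describes the $N\times N$ companion matrix, whose aspect ratio is $1/\gamma$. Equation \eqref{eq:mp} is the form for $M$ itself. Lemma \ref{l:bounded} below confirms this normalization.} To describe the other possible spectra we need the analogue of $\MP$ for rows that come from several populations. Let $\tau$ be the normalized trace and $\phi(a)=a-1-\log a$.

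\begin{definition}\label{d:profile}
A \emph{profile} $\mathbf C=(\theta_r,C_r)_{r\le R}$ consists of positive weights with sum one and positive semi-definite $m\times m$ matrices, where $R$ and $m$ are arbitrary. For compactly supported $\nu\in\mathcal P$ and $a\in(0,1]^R$, put
\[
A(a)=\sum_r\theta_ra_rC_r,\qquad
\Phi(a,s)=\frac1\gamma\int\tau\log\bigl(\Id+\gamma svA(a)\bigr)\,\nu(\mathrm dv)+\sum_r\theta_r\phi(a_r).
\]
We denote by $\MP(\mathbf C,\nu)$ the unique $\mu\in\mathcal P$ such that
\begin{equation}\label{eq:L}
\int\log(1+sx)\,\mu(\mathrm dx)=\min_{a\in(0,1]^R}\Phi(a,s)\qquad\text{for all }s>0 .
\end{equation}
\end{definition}

Existence is part of Lemma \ref{l:tilt}. The trivial profile $R=m=C_1=1$ gives back $\MP(\nu)$.

\begin{definition}
Let $\D_0=\{\mu_*\}$. For $1\le j\le k-1$, let $\D_j$ be the closure in $\mathcal P$ of the set of all $\MP(\mathbf C,\nu_j)$. Let $\D_k=\{\mu\in\mathcal P:\mu(\{0\})\ge1-1/\gamma\}$, the set of laws compatible with $\rank M\le N$.
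\end{definition}

Our first result gives the order of the logarithmic cost of every law, whatever the ratios between the dimensions.

\begin{theorem}\label{t:speeds}
Suppose that Assumptions \ref{a:rows} and \ref{a:dims} hold and that $\Sigma_i\succeq C_0^{-1}\Id$ for all $i$. Then $\D_0\subset\D_1\subset\dots\subset\D_k$, and the following hold.
\begin{enumerate}
\item[(i)] Let $1\le j\le k$ and $\mu\in\D_j\setminus\D_{j-1}$. For every sufficiently small open neighborhood $O$ of $\mu$ there are constants $0<c<K<\infty$ such that, for large $n$,
\[
e^{-Knd_j}\le\P(\mu_M\in O)\le e^{-cnd_j}.
\]
If $\mu\notin\D_k$, this probability is zero for small $O$ and large $n$.
\item[(ii)] We have $\D_0\ne\D_1$ and $\D_{k-1}\ne\D_k$. For $2\le j\le k-1$, we have $\D_{j-1}\ne\D_j$ if and only if $\mu_j$ is not a point mass, and then $\MP(\nu_j)\in\D_j\setminus\D_{j-1}$.
\end{enumerate}
\end{theorem}

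So the convergence in \cite{BZ} holds with exponential speed $nd_1$, and no faster. This speed can be barely larger than $n$, although the model has of order $nd_k$ independent entries. The intermediate speeds are created by the correlation structure. An isotropic middle factor contributes no speed of its own. A middle factor with nondegenerate $\mu_j$ does: erasing $\mu_1,\dots,\mu_j$ from the limit $\MP(\mu_1\circledast\dots\circledast\mu_k)$ has a cost of order $nd_j$.

When one dimension is much smaller than the others, we also find the constant at the first speed.

\begin{definition}\label{d:rate}
A pair $(\Sigma,\mathbf B)$ is \emph{$\delta$-admissible} if $\mathbf B=(\theta_r,B_r)_{r\le R}$ is a profile of positive definite matrices, $\Sigma$ is a matrix of the same size with $0\preceq\Sigma\preceq C_0\Id$, and the Wasserstein distance $\mathcal W_1(\mu_\Sigma,\mu_1)$ is less than $\delta$. Put
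\[
J(\mathbf B)=\frac12\sum_r\theta_r\,\tau\phi(B_r),\qquad
\mu[\Sigma,\mathbf B]=\MP\bigl((\theta_r,\Sigma^{1/2}B_r\Sigma^{1/2})_{r\le R},\,\nu_1\bigr),
\]
and, with $\dist$ a metric for the weak topology,
\[
I(\mu)=\lim_{\delta\downarrow0}\ \inf\bigl\{J(\mathbf B):\ (\Sigma,\mathbf B)\text{ is $\delta$-admissible},\ \dist(\mu[\Sigma,\mathbf B],\mu)<\delta\bigr\}.
\]
\end{definition}

\begin{theorem}\label{t:ldp}
Suppose that Assumptions \ref{a:rows} and \ref{a:dims} hold and that $d_1/d_2\to0$. Then $\mu_M$ satisfies the large deviation principle in $\mathcal P$ with speed $nd_1$ and good rate function $I$. That is, $I$ has compact level sets and, for $O$ open and $F$ closed,
\[
\liminf_{n\to\infty}\frac{\log\P(\mu_M\in O)}{nd_1}\ge-\inf_OI,\qquad
\limsup_{n\to\infty}\frac{\log\P(\mu_M\in F)}{nd_1}\le-\inf_FI .
\]
The only zero of $I$ is $\mu_*$.
\end{theorem}

In words, a nearly optimal way to produce a deviation is to split the rows of the smallest factor into finitely many classes and to change the covariance in each class. The variational problem can be solved on two families. The first consists of the limits of \cite{BZ} with the wrong first covariance.

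\begin{proposition}\label{p:explicit}
In the setting of Theorem \ref{t:ldp}, suppose that $\Sigma_1=\Id$ and $0\notin\operatorname{supp}\nu_1$. Then
\[
I(\mu)=\frac12\int(x-1-\log x)\,\rho(\mathrm dx)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma\ge1$, $\rho\in\mathcal P$ has compact support in $(0,\infty)$, and $\mu=\MP(\rho\circledast\nu_1)$;
\item[(b)] $\gamma\le1$, $\mu=\MP((\theta_r,b_r)_{r\le R},\nu_1)$ for positive scalars $b_r$, and $\rho=\sum_r\theta_r\delta_{b_r}$.
\end{enumerate}
\end{proposition}

We do not determine the constants at the later speeds, or at the first speed when $d_1$ and $d_2$ are comparable.

We know of no earlier large deviation principle for $\mu_M$ with $k\ge2$. The closest result in form is that of Augeri \cite{Aug} for sparse Wigner matrices, where the rate function is an infimum over scalar variance profiles. For Kronecker random matrices, large deviations of the top eigenvalue are obtained in \cite{GHR}. Laws of the type $\MP(\mathbf C,\nu)$ are familiar from mixture models \cite{BGC}, and formulas related to \eqref{eq:L} appear in \cite{HLN,MS}. The proofs borrow four ideas: concentration of the spectral measure \cite{GZ00}, the adaptive choice of an interpolation path \cite{BM}, a rescaling of vectors in the spirit of Tyler and Forster \cite{Tyl,For}, and the use of a regularity lemma for a large deviation upper bound \cite{CV}.

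\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $L_\mu(s)=\int\log(1+sx)\,\mu(\mathrm dx)$, and $\bar v$ for the mean of the measure $\nu$ under consideration. For an $m\times m$ matrix $Z$, the $d\times d$ matrix $(Z\otimes\Id_{\lfloor d/m\rfloor})\oplus\Id$ is denoted by $Z^{[d]}$. In Section II, $K$ is a constant that depends only on $k,C_0,\gamma$ and on its subscripts, and may change from line to line.

\section{Proof of the main results}

As in \cite{BZ}, we view $M$ as a Gram matrix. We have $M=W^\top W$, where $W\in\R^{N\times n}$ has columns
\[
w_p=\bigotimes_{i=1}^ku_p^{(i)},\qquad u_p^{(i)}=d_i^{-1/2}\Sigma_i^{1/2}g_p^{(i)}.
\]
We first collect some elementary facts.

Call a Lipschitz function $f:[0,\infty)\to\R$ a \emph{test function} if $\int|f'|\le1$ and $x\mapsto f(x^2)$ is $1$-Lipschitz. Fix compactly supported test functions $f_1,f_2,\dots$ whose span is dense in $C_0([0,\infty))$, and metrize $\mathcal P$ by $\dist(\mu,\mu')=\sum_l2^{-l}|\int f_l\dd(\mu-\mu')|$. Interlacing and Mirsky's inequality for singular values give
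\begin{equation}\label{eq:pert}
\dist(\mu_{W^\top W},\mu_{W'^\top W'})\le\min\Bigl\{\frac{\rank(W-W')}n,\ \frac{\|W-W'\|_{\mathrm F}}{\sqrt n}\Bigr\},
\end{equation}
and the same bound holds for the difference of the integrals of any one test function.

The set $\mathcal P_\Lambda$ of laws with mean at most $\Lambda$ is compact. On it the maps $\mu\mapsto L_\mu(s)$ are continuous, and they separate points because $L_\mu'$ determines the Stieltjes transform. By compactness, for all $\Lambda,\eps>0$ there are a finite set $\mathcal S\subset(0,\infty)$ and $\eta>0$ such that
\begin{equation}\label{eq:compact}
\mu,\mu'\in\mathcal P_\Lambda,\quad\max_{s\in\mathcal S}|L_\mu(s)-L_{\mu'}(s)|\le\eta\quad\Longrightarrow\quad\dist(\mu,\mu')\le\eps .
\end{equation}

For any probability $\Q$ and any event $E$ with $\Q(E)>0$, the entropy inequality gives
\begin{equation}\label{eq:entropy}
\log\P(E)\ge-\frac{\mathrm{KL}(\Q\,|\,\P)+\log2}{\Q(E)} .
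\end{equation}

Let $\Pi$ be the nearest-point projection of $\R^{d_i}$ onto the ball of radius $2\sqrt{d_i}$. It is $1$-Lipschitz. For a standard Gaussian vector $g$ we have $\P(\Pi g\ne g)\le e^{-d_i/2}$, and the covariance of $\Pi g$ is a scalar matrix $(1-o(1))\Id$. A tilde marks objects built from the vectors $\Pi g_p^{(i)}$ in place of $g_p^{(i)}$.

Finally, on $(0,\infty)^R$ the function $\Phi(\cdot,s)$ tends to infinity at the boundary and increases in $a_r$ for $a_r\ge1$. So the minimum in \eqref{eq:L} is attained, and every minimizer is a critical point:
\begin{equation}\label{eq:crit}
1-a_r=sa_r\int v\,\tau(C_rH_v)\,\nu(\mathrm dv),\qquad H_v=(\Id+\gamma svA(a))^{-1}.
\end{equation}
In particular $a_r\ge(1+s\bar v\,\tau C_r)^{-1}$.

\paragraph{Computation of the log-determinant.}
After we condition on some of the factors, the covariances of the columns are distinct, of low rank and noncommuting. The next lemma handles this without any stability analysis of a fixed-point equation.

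\begin{lemma}\label{l:logdet}
Let $w_1,\dots,w_n\in\R^N$ be independent, and put $T_p=\E w_pw_p^\top$. Suppose that, for some $\delta\le1$, we have $|w_p|^2\le\Lambda$ almost surely, $\|T_p\|\le\delta^2$, and $\Var(w_p^\top Zw_p)\le\delta^2\|Z\|^2$ for every deterministic symmetric $Z$. Then for $s>0$,
\[
\Bigl|\E\log\det\Bigl(\Id+s\sum_pw_pw_p^\top\Bigr)-\min_{a\in(0,1]^n}\Bigl\{\log\det\Bigl(\Id+s\sum_pa_pT_p\Bigr)+\sum_p\phi(a_p)\Bigr\}\Bigr|\le K_{s,\Lambda}\,n\delta .
\]
\end{lemma}

\begin{proof}
Absorbing $\sqrt s$ into $w_p$ only changes constants, so take $s=1$. Fix $a\in(0,1]^n$. We replace $w_pw_p^\top$ by $a_pT_p$, one index at a time. Put
\[
Z_p=\Id+\sum_{q<p}a_qT_q+\sum_{q>p}w_qw_q^\top,\qquad \xi_p=w_p^\top Z_p^{-1}w_p,\qquad e_p=\E\xi_p .
\]
Removing the term $w_qw_q^\top$ from $Z_p$ changes $\Tr(T_pZ_p^{-1})$ by
\[
\Delta_q=w_q^\top(Z_p-w_qw_q^\top)^{-1}T_pZ_p^{-1}w_q .
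\]
By Cauchy--Schwarz, $\Delta_q^2\le\Lambda\delta^2\,w_q^\top Z_p^{-1}T_pZ_p^{-1}w_q$. Since $\sum_{q>p}w_qw_q^\top\preceq Z_p$, it follows that $\sum_{q>p}\Delta_q^2\le\Lambda\delta^2\Tr T_p\le\Lambda^2\delta^2$. Conditioning on $Z_p$ and using the Efron--Stein inequality, we get $\Var\xi_p\le(1+\Lambda^2)\delta^2$. Also $\Tr T_p^2\le\Lambda\delta^2$. Therefore
\begin{align*}
\E\bigl[\log\det(Z_p+w_pw_p^\top)-\log\det(Z_p+a_pT_p)\bigr]
&=\E\log(1+\xi_p)-a_p\E\Tr(Z_p^{-1}T_p)+O(\Tr T_p^2)\\
&=\log(1+e_p)-a_pe_p+O(\delta).
\end{align*}
The left-hand sides telescope, so that uniformly in $a$,
\[
\E\log\det\Bigl(\Id+\sum_pw_pw_p^\top\Bigr)=\log\det\Bigl(\Id+\sum_pa_pT_p\Bigr)+\sum_p\bigl[\log(1+e_p)-a_pe_p\bigr]+O(n\delta).
\]
Now $\log(1+e_p)-a_pe_p\le\phi(a_p)$, which bounds the expectation from above by the minimum. Equality holds when $a_p=1/(1+e_p)$. The number $e_p$ depends only on $a_1,\dots,a_{p-1}$, so this choice can be made recursively for all $p$. This gives the bound from below.
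\end{proof}

\begin{lemma}\label{l:tilt}
Let $1\le j\le k-1$ and let $\mathbf C$ be a profile. Split $[n]$ into classes of sizes $\theta_rn+O(1)$. Modify the model by giving covariance $\Id$ to the rows of $X^{(i)}$ for $i<j$, and covariance $C_r^{[d_j]}$ to the rows of $X^{(j)}$ in class $r$. Then $\MP(\mathbf C,\nu_j)$ exists and is the limit in probability of $\mu_M$. Moreover, changing the matrices $C_r$ on classes of total weight $\eta$ moves $\MP(\mathbf C,\nu_j)$ by at most $\eta$.
\end{lemma}

\begin{proof}
The vector $\widetilde w_p$ is bounded and is an $O(d_1^{-1/2})$-Lipschitz function of a standard Gaussian vector. In class $r$ its covariance is
\[
\frac{1-o(1)}N\ \Id\otimes C_r^{[d_j]}\otimes\Sigma_{j+1}\otimes\dots\otimes\Sigma_k .
\]
By the Gaussian Poincar\'e inequality, Lemma \ref{l:logdet} applies with $\delta=O(d_1^{-1/2})$. Averaging $a_p$ over each class does not change the determinant in that lemma and does not increase $\sum_p\phi(a_p)$. Hence we may take $a$ constant on classes, with values in a fixed compact subset of $(0,1]$. It follows that $L_{\E\mu_{\widetilde M}}(s)\to\min_a\Phi(a,s)$ for every $s$.

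The laws $\E\mu_{\widetilde M}$ lie in some $\mathcal P_\Lambda$, so they converge to the unique law satisfying \eqref{eq:L}. The truncation changes $o(n)$ columns on average, so by \eqref{eq:pert} $\E\mu_M$ has the same limit. By \eqref{eq:pert} and Efron--Stein, $\Var\int f_l\dd\mu_M\le1/n$, which gives convergence in probability. For the last claim, couple the two models so that only $\eta n+O(1)$ columns differ, and use \eqref{eq:pert}.
\end{proof}

Every compactly supported $\nu$ equals $\nu_1$ for some model, so Definition \ref{d:profile} is justified. Let $\mu=\MP(\mathbf C,\nu)$ and let $a$ be a minimizer at $s$. The smooth functions $L_\mu\le\Phi(a,\cdot)$ agree at $s$, and so do their derivatives. With \eqref{eq:crit} this gives
\begin{equation}\label{eq:psi}
\psi_\mu(s):=\int\frac{sx}{1+sx}\,\mu(\mathrm dx)=s\int v\,\tau(A(a)H_v)\,\nu(\mathrm dv)=\sum_r\theta_r(1-a_r).
\end{equation}
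Dividing by $s$ and letting $s\to0$, we see that $\mu$ has mean $\bar v\sum_r\theta_r\tau C_r$. For the trivial profile, \eqref{eq:psi} says that $G(-1/s)=sa$, and \eqref{eq:crit} becomes \eqref{eq:mp}.

\paragraph{Conditioning on the smallest factors.}
Fix $0\le j\le k-1$, put $m=d_1\cdots d_j$ and $D=N/m$, and write
\[
w_p=u_p\otimes y_p,\qquad u_p=\bigotimes_{i\le j}u_p^{(i)}\in\R^m,\qquad y_p=\bigotimes_{i>j}u_p^{(i)}\in\R^D .
\]
In this paragraph the $u_p$ are deterministic vectors of $\R^m$ and only the $y_p$ are random. Let $\mathbf U$ be the profile $(1/n,\,m\,u_pu_p^\top)_{p\le n}$. For $j=0$ we take $m=u_p=1$, and then $\MP(\mathbf U,\nu_0)=\mu_*$ by convexity of $\phi$.

\begin{lemma}\label{l:bounded}
For all $\Lambda,\eps>0$ there is $c>0$ such that for large $n$, uniformly over $|u_p|^2\le\Lambda$ and over test functions $f$,
\begin{align}
\P\Bigl(\Bigl|\int f\dd\mu_M-\E\int f\dd\mu_M\Bigr|\ge\eps\Bigr)&\le e^{-cnd_{j+1}},\label{eq:conc}\\
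\P\bigl(\dist(\mu_M,\MP(\mathbf U,\nu_j))\ge\eps\bigr)&\le e^{-cnd_{j+1}}.\label{eq:cond}
\end{align}
\end{lemma}

\begin{proof}
Truncate the factors $i>j$. The matrix $\widetilde W$ is a $K_\Lambda d_{j+1}^{-1/2}$-Lipschitz function of the Gaussian variables, for the Frobenius norm. By \eqref{eq:pert}, $\int f\dd\mu_{\widetilde M}$ is $K_\Lambda(nd_{j+1})^{-1/2}$-Lipschitz, so Gaussian concentration proves \eqref{eq:conc} for $\widetilde M$. The truncation changes $o(n)$ columns on average, and it changes more than $\eps n/4$ columns with probability at most $2^n(ke^{-d_{j+1}/2})^{\eps n/4}$. By \eqref{eq:pert}, this proves \eqref{eq:conc} for $M$.

Lemma \ref{l:logdet} applies to the $\widetilde w_p$, with $\delta^2=K_\Lambda/d_{j+1}$ and
\[
T_p=\frac{1-o(1)}D\,u_pu_p^\top\otimes\Sigma_{j+1}\otimes\dots\otimes\Sigma_k .
\]
Since $\tau A(a)\le\Lambda$, the function $v\mapsto\tau\log(\Id+vA(a))$ is $\Lambda$-Lipschitz and vanishes at $0$. We may therefore replace $n/N$, the factor $1-o(1)$ and the spectrum of $\bigotimes_{i>j}\Sigma_i$ by their limits, uniformly in $a$ and $(u_p)$. Thus $L_{\E\mu_{\widetilde M}}(s)-L_{\MP(\mathbf U,\nu_j)}(s)\to0$ uniformly in $(u_p)$, for each $s$. Both laws have mean at most $K\Lambda$, so \eqref{eq:compact} gives $\dist(\E\mu_M,\MP(\mathbf U,\nu_j))\to0$ uniformly. Applying \eqref{eq:conc} to finitely many $f_l$ gives \eqref{eq:cond}.
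\end{proof}

At speed $nd_{j+1}$ we cannot assume that the first $j$ factors are bounded, because making them large may cost much less than $nd_{j+1}$. The next proposition needs no bound on them.

\begin{proposition}\label{p:arbitrary}
Let $1\le j\le k-1$, suppose that $\Sigma_i\succeq C_0^{-1}\Id$ for $i>j$, and let $\mu\in\mathcal P\setminus\D_j$. There are a neighborhood $O$ of $\mu$ and $c>0$ such that, for large $n$ and all $u_1,\dots,u_n\in\R^m$,
\[
\P(\mu_M\in O)\le e^{-cnd_{j+1}} .
\]
\end{proposition}

\begin{proof}
Let $t>0$, to be chosen below. Let $a$ minimize $\Phi(\cdot,t)$ for the profile $\mathbf U$ and the measure $\nu=\delta_1$. Put
\[
H=(\Id+\gamma tA(a))^{-1},\qquad u_p'=\sqrt{ta_p}\,H^{1/2}u_p,\qquad\psi=\frac1n\sum_p(1-a_p).
\]
By \eqref{eq:crit} and the definition of $H$,
\begin{equation}\label{eq:scaled}
|u_p'|^2=1-a_p,\qquad\sum_pu_p'u_p'^\top=\frac n{\gamma m}(\Id-H),\qquad\tau(\Id-H)=\gamma\psi .
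\end{equation}
The vectors $u_p'\otimes y_p$ are the columns of $\sqrt t\,(H^{1/2}\otimes\Id)\,W\diag(\sqrt{a_p})$. Hence each eigenvalue of their Gram matrix $M'$ is at most $t$ times the corresponding eigenvalue of $M$.

The law $\E\mu_{M'}$ has mean $\psi\,\E|y_1|^2\ge\psi/K$. We have $\E|y_p|^4\le K$ and $\E\langle y_p,y_q\rangle^2\le K/D$ for $p\ne q$. So by \eqref{eq:scaled} its second moment is at most
\[
\frac Kn\sum_p|u_p'|^4+\frac K{nD}\Tr\Bigl[\Bigl(\sum_pu_p'u_p'^\top\Bigr)^2\Bigr]\le K\psi .
\]
The Paley--Zygmund inequality yields $c_0>0$, depending only on $k,C_0,\gamma$, such that
\begin{equation}\label{eq:PZ}
\E\mu_{M'}\bigl([2c_0\psi,\infty)\bigr)\ge2c_0\psi .
\end{equation}
Let $\eps=\frac18\dist(\mu,\D_j)$. Choose $x_0>0$ with $\mu([x_0,\infty))<c_0\eps$, and set $t=c_0\eps/x_0$. The set
\[
O=\bigl\{\mu'\in\mathcal P:\ \dist(\mu',\mu)<\eps,\ \mu'([x_0,\infty))<c_0\eps\bigr\}
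\]
is an open neighborhood of $\mu$. The number $\psi$ is deterministic, and we distinguish two cases.

Suppose that $\psi\ge\eps$. Since $|u_p'|\le1$, we may apply \eqref{eq:conc} to $M'$ and to a multiple of the function that rises linearly from $0$ at $c_0\eps$ to $1$ at $2c_0\eps$. By \eqref{eq:PZ}, outside an event of probability $e^{-cnd_{j+1}}$ we have $\mu_{M'}([c_0\eps,\infty))\ge c_0\eps$. This forces $\mu_M([x_0,\infty))\ge c_0\eps$, so $\mu_M\notin O$.

Suppose that $\psi<\eps$. Then at most $2\eps n$ of the $a_p$, and at most $2\gamma\eps m$ eigenvalues of $H$, are below $1/2$. Let $P$ be the spectral projection of $H$ for $[1/2,1]$, and put $\widehat u_p=\mathbf 1_{a_p\ge1/2}\,Pu_p$. Since $P\preceq2H$, \eqref{eq:scaled} gives $|\widehat u_p|^2\le2/t$. Replacing $u_p$ by $\widehat u_p$ changes $W$ by a matrix of rank at most $2\eps n+2\gamma\eps N\le5\eps n$. By \eqref{eq:pert}, and \eqref{eq:cond} with $\Lambda=2/t$, outside an event of probability $e^{-cnd_{j+1}}$ we have $\dist(\mu_M,\D_j)\le6\eps$. Again $\mu_M\notin O$.
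\end{proof}

\paragraph{Separation of the sets $\D_j$.}
For $\mu\ne\delta_0$ with a finite second moment, put $\kappa(\mu)=\int x^2\dd\mu\,/\,(\int x\dd\mu)^2$. This quantity is multiplicative under $\circledast$, and it exceeds $1$ unless $\mu$ is a point mass. Expanding \eqref{eq:mp} at infinity gives $\kappa(\MP(\nu))=1+\gamma\kappa(\nu)$. We show that $\MP(\nu_j)$ minimizes $\kappa$ on $\D_j$. Moments are not weakly continuous, so we go through an inequality between bounded statistics.

\begin{lemma}\label{l:spread}
Let $1\le j\le k-1$ and suppose that $\nu=\nu_j$ is supported in $[v_-,v_+]\subset(0,\infty)$. If $\mu\in\D_j\setminus\{\delta_0\}$ has a finite second moment, then $\kappa(\mu)\ge1+\gamma\kappa(\nu_j)$.
\end{lemma}

\begin{proof}
First let $\mu=\MP(\mathbf C,\nu)$. Fix $s,t>0$ and $\alpha\in(0,1]$. Let $a$ be a minimizer at $t$, and write $A=A(a)$ and $H_v=(\Id+\gamma tvA)^{-1}$. For $x\ge0$,
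\[
\frac{1+\gamma s\alpha vx}{1+\gamma tvx}\le\frac{1+\gamma tv_+x}{1+\gamma tvx}\Bigl(1+\frac{\gamma s\alpha vx}{1+\gamma tv_+x}\Bigr).
\]
Taking logarithms, averaging over the eigenvalues $x$ of $A$ and using Jensen's inequality, we get
\[
\tau\log(\Id+\gamma s\alpha vA)-\tau\log(\Id+\gamma tvA)\le\gamma tv_+\,\tau(AH_v)+\log\bigl(1+\gamma s\alpha v\,\tau(AH_{v_+})\bigr).
\]
By \eqref{eq:psi}, $t\int\tau(AH_v)\,\nu(\mathrm dv)\le\psi_\mu(t)/v_-$ and $t\bar v\,\tau(AH_{v_+})\le\psi_\mu(t)$. Also $\phi(\alpha a_r)-\phi(a_r)\le\phi(\alpha)+1-a_r$. Since $L_\mu(s)-L_\mu(t)\le\Phi(\alpha a,s)-\Phi(a,t)$, we obtain
\[
\int\log\frac{1+sx}{1+tx}\,\mu(\mathrm dx)\le\frac1\gamma\int\log\Bigl(1+\gamma s\alpha v\,\frac{\psi_\mu(t)}{t\bar v}\Bigr)\nu(\mathrm dv)+\phi(\alpha)+\Bigl(1+\frac{v_+}{v_-}\Bigr)\psi_\mu(t).
\]
Both sides are weakly continuous in $\mu$, so this holds on all of $\D_j$.

Now let $\mu$ be as in the statement, with mean $\bar x$. As $t\to0$ we have $\psi_\mu(t)/t\to\bar x$. Taking this limit and then $\alpha=1-s\bar x$ with $s$ small, we find
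\[
L_\mu(s)\le s\bar x-\tfrac12s^2\bar x^2\bigl(1+\gamma\kappa(\nu)\bigr)+O(s^3).
\]
On the other hand $L_\mu(s)\ge s\bar x-\frac12s^2\bar x^2\kappa(\mu)$. Let $s\to0$.
\end{proof}

\paragraph{Reduction to finitely many classes.}
The profile $\mathbf U$ has $n$ classes. For Theorem \ref{t:ldp} we need a number of classes that does not grow with $n$. Given a partition $\pi=(\pi_r)_r$ of $[n]$, let $\mathbf U^\pi$ be the profile with weights $|\pi_r|/n$ and matrices $\frac m{|\pi_r|}\sum_{p\in\pi_r}u_pu_p^\top$.

\begin{lemma}\label{l:regularity}
Fix a compactly supported $\nu$ and $\Lambda,\eps>0$. There is an integer $R$ with the following property. For all $m,n$ and all $u_1,\dots,u_n\in\R^m$ with $|u_p|^2\le\Lambda$, there is a partition of $[n]$ into at most $R$ classes such that every refinement $\pi$ of it satisfies
\[
\dist\bigl(\MP(\mathbf U,\nu),\MP(\mathbf U^\pi,\nu)\bigr)\le\eps .
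\]
\end{lemma}

\begin{proof}
Both laws have mean at most $\bar v\Lambda$. Take $\mathcal S$ and $\eta$ from \eqref{eq:compact}. The minimum in \eqref{eq:L} for $\mathbf U^\pi$ is the minimum for $\mathbf U$, restricted to vectors $a$ that are constant on the classes of $\pi$. In particular it is at least the minimum for $\mathbf U$.

For each $s\in\mathcal S$ take a minimizer for $\mathbf U$. Its entries lie in $[(1+s\bar v\Lambda)^{-1},1]$. Round each entry down to an integer power of $e^{-\eta}$. The first term of $\Phi$ does not increase, and the second increases by at most $\eta$. The number of rounded values is bounded in terms of $s,\bar v,\Lambda,\eta$. The partition into the joint level sets of these $|\mathcal S|$ rounded vectors has the required property.
\end{proof}

\begin{lemma}\label{l:wishart}
Let $B=\frac1\ell\sum_{p\le\ell}g_pg_p^\top$, with $g_p$ independent standard Gaussian vectors in $\R^d$. If $0<\beta<1$ and $(1-\beta)\ell\ge2d$, then $\E\exp\bigl(\frac{\beta\ell}2\Tr\phi(B)\bigr)\le e^{K_\beta d^2}$.
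\end{lemma}

\begin{proof}
The Wishart density of $B$ is
\[
z_\ell\,(\det B)^{-(d+1)/2}e^{-\frac\ell2\Tr\phi(B)},\qquad
z_\ell=\frac{(\ell/2e)^{\ell d/2}}{\pi^{d(d-1)/4}\prod_{i=0}^{d-1}\Gamma(\frac{\ell-i}2)},
\]
and this is a probability density for every real $\ell>d-1$. So the expectation equals $z_\ell/z_{(1-\beta)\ell}$. For $\ell\ge2d$, Stirling's formula gives $\log\Gamma(\frac{\ell-i}2)=\frac\ell2\log\frac\ell{2e}-\frac{i+1}2\log\ell+O(d)$. Hence $\log z_\ell=\frac{d(d+1)}4\log\ell+O(d^2)$, and the claim follows.
\end{proof}

We can now prove the results of Section I.

\begin{proof}[Proof of Theorem \ref{t:speeds}]
\emph{Inclusions.} Let $1\le j\le k-1$. By Definition \ref{d:profile},
\[
\MP\bigl((\theta_r,C_r\otimes\Sigma_j)_r,\nu_j\bigr)=\MP(\mathbf C,\mu_{\Sigma_j}\circledast\nu_j).
\]
As $n\to\infty$ the corresponding functions $\Phi$ converge uniformly in $a$, so by \eqref{eq:compact} the right-hand side tends to $\MP(\mathbf C,\nu_{j-1})$. Hence $\D_{j-1}\subset\D_j$. Next, $\mu\mapsto\mu(\{0\})$ is upper semicontinuous and $\mu_M(\{0\})\ge1-N/n$. Thus $\D_k$ is closed, and it contains $\D_{k-1}$ by Lemma \ref{l:tilt}. The same two facts prove the claim about $\mu\notin\D_k$.

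\emph{Upper bounds.} Let $\mu\notin\D_{j-1}$. If $j=1$, use \eqref{eq:cond} with no conditioning. If $j\ge2$, condition on $X^{(1)},\dots,X^{(j-1)}$ and use Proposition \ref{p:arbitrary}.

\emph{Lower bound for $j<k$.} The open set $O$ contains some $\MP(\mathbf C,\nu_j)$. Adding $\delta\,\Id$ to all the $C_r$ changes $\Phi(a,s)$ by at most $s\bar v\delta$, so by \eqref{eq:compact} we may assume that the $C_r$ are positive definite. Let $\Q$ be the law of the modified model of Lemma \ref{l:tilt}. Then $\Q(\mu_M\in O)\to1$. Only the first $j$ factors are modified, and all covariances are bounded above and below. Hence $\mathrm{KL}(\Q\,|\,\P)\le K_{\mathbf C}\,nd_j$, and \eqref{eq:entropy} gives the bound.

\emph{Lower bound for $j=k$.} Suppose that $O$ contains the closed ball of radius $2\eps$ around $\mu$. Since $\mu\in\D_k$, there is $\Lambda$ such that for large $n$ we can find $\lambda_1,\dots,\lambda_n\in[0,\Lambda]$, at most $N$ of them nonzero, whose empirical law is within $\eps$ of $\mu$. Choose multi-indices $\iota(p)\in\prod_i[d_i]$ that are distinct for the $p$ with $\lambda_p\ne0$. Using the standard basis vectors, put
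\[
h_p^{(1)}=\sqrt{\lambda_p}\,\mathbf e_{\iota_1(p)},\qquad h_p^{(i)}=\mathbf e_{\iota_i(p)}\quad(i\ge2).
\]
The Gram matrix of the vectors $\bigotimes_ih_p^{(i)}$ is $\diag(\lambda_p)$. By \eqref{eq:pert}, there is $\delta=\delta(\eps,\Lambda,k)\in(0,1)$ such that $\mu_M\in O$ whenever $|u_p^{(i)}-h_p^{(i)}|\le\delta$ for all $p$ and $i$. These events are independent. Each holds when $g_p^{(i)}$ lies in a certain ball of radius $\delta\sqrt{d_i/C_0}$ whose center has norm at most $K_\Lambda\sqrt{d_i}$. Such a ball has volume at least $e^{-K_\delta d_i}$, and the Gaussian density on it is at least $e^{-K_\Lambda d_i}$. Hence $\P(\mu_M\in O)\ge e^{-K_{\delta,\Lambda}nd_k}$.

\emph{Part (ii).} The set $\D_1$ is invariant under dilations and $\mu_*\ne\delta_0$, so $\D_1\ne\D_0$. With $\sigma=\min(1,1/\gamma)$, the law $(1-\sigma)\delta_0+\sigma\delta_1$ lies in $\D_k$ and has $\kappa=\max(1,\gamma)<1+\gamma$. By Lemma \ref{l:spread} it is not in $\D_{k-1}$.

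Let $2\le j\le k-1$. If $\mu_j$ is a point mass, its location can be absorbed into the profile, so $\D_{j-1}=\D_j$. Otherwise $\kappa(\nu_{j-1})=\kappa(\mu_j)\kappa(\nu_j)>\kappa(\nu_j)$, and Lemma \ref{l:spread} shows that $\MP(\nu_j)\notin\D_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ldp}]
Write $d=d_1$, $g_p=g_p^{(1)}$ and $w_p=u_p\otimes y_p$ with $u_p=u_p^{(1)}$. Since $\phi(b)\ge b/2-1$,
\begin{equation}\label{eq:mean}
\sum_r\theta_r\tau B_r\le4J(\mathbf B)+2 .
\end{equation}
So the laws $\mu[\Sigma,\mathbf B]$ with bounded $J(\mathbf B)$ lie in a compact set $\mathcal P_\Lambda$. The function $I$ is lower semicontinuous by its definition, and hence has compact level sets.

\emph{Upper bound.} Let $F$ be closed, and fix $\eps\in(0,1)$ and $b>1$. Let $t_\eps$ be the infimum of $J(\mathbf B)$ over $\eps$-admissible pairs with $\dist(\mu[\Sigma,\mathbf B],F)\le5\eps$.

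Outside an event of probability $e^{-nd\phi(b)/2}$, we have $\sum_p|g_p|^2\le bnd$. Then at most $\eps n$ indices have $|g_p|^2>bd/\eps$. Replace $u_p$ by $0$ for these indices, and let $\mathbf U$ be the resulting profile. By \eqref{eq:pert} and \eqref{eq:cond}, outside an event of conditional probability $e^{-cnd_2}$,
\[
\dist(\mu_M,\MP(\mathbf U,\nu_1))\le2\eps .
\]
Apply Lemma \ref{l:regularity} with $\Lambda=C_0b/\eps$, and refine the partition so that no class contains both a replaced and an unreplaced index. We obtain a partition $\pi$ with at most $R$ classes, where $R$ does not depend on $n$.

To any partition $\pi$ with at most $R$ classes, associate the profile $\mathbf B^\pi$ with weights $|\pi_r|/n$ and matrices
\[
B_r=\frac1{|\pi_r|}\sum_{p\in\pi_r}g_pg_p^\top\quad\text{if }|\pi_r|\ge\frac{\eps n}R,\qquad B_r=\Id\quad\text{otherwise}.
\]
For large $n$ these are almost surely positive definite, because $n/d\to\infty$. For the partition found above, the matrices $\Sigma_1^{1/2}B_r\Sigma_1^{1/2}$ agree with those of $\mathbf U^\pi$ outside classes of total weight $2\eps$. By Lemmas \ref{l:regularity} and \ref{l:tilt},
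\[
\dist(\mu_M,\mu[\Sigma_1,\mathbf B^\pi])\le5\eps .
\]
The pair $(\Sigma_1,\mathbf B^\pi)$ is $\eps$-admissible for large $n$. So, outside the two exceptional events, $\mu_M\in F$ implies that $J(\mathbf B^\pi)\ge t_\eps$ for some $\pi$.

There are at most $R^n$ partitions. For a fixed one, the classes are independent and $ndJ(\mathbf B^\pi)=\sum_r\frac{|\pi_r|}2\Tr\phi(B_r)$. By Markov's inequality and Lemma \ref{l:wishart}, for $0<\beta<1$ and large $n$,
\[
\P(\mu_M\in F)\le e^{-nd\phi(b)/2}+e^{-cnd_2}+R^ne^{RK_\beta d^2}e^{-\beta t_\eps nd}.
\]
We have $d_2/d\to\infty$ and $n+d^2=o(nd)$. Letting $n\to\infty$, then $\beta\to1$ and $b\to\infty$, we get
\[
\limsup_{n\to\infty}\frac1{nd}\log\P(\mu_M\in F)\le-t_\eps .
\]
As $\eps\downarrow0$, $t_\eps$ increases to some $t_0$. If $t_0<\infty$, then by \eqref{eq:mean} the laws of nearly optimal pairs have a limit point $\mu$. This point lies in $F$ and satisfies $I(\mu)\le t_0$. Hence $t_0\ge\inf_FI$.

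\emph{Lower bound.} Let $\mu\in O$ with $I(\mu)<\infty$, and let $\delta\in(0,1)$. Choose a $\delta$-admissible pair with
\[
J(\mathbf B)\le I(\mu)+\delta,\qquad\dist(\mu[\Sigma,\mathbf B],\mu)<\delta .
\]
After an orthogonal conjugation of the pair, $\Sigma$ is diagonal. The law of $M$ depends on $\Sigma_1$ only through its spectrum, so we may take $\Sigma_1$ diagonal, with entries in the same order as those of $\Sigma^{[d]}$. Then $\tau|\Sigma_1-\Sigma^{[d]}|=\mathcal W_1(\mu_{\Sigma_1},\mu_{\Sigma^{[d]}})<\delta$ for large $n$. Therefore all but $\sqrt\delta\,d$ entries of the diagonal matrix $\Delta=\Sigma_1^{1/2}-(\Sigma^{[d]})^{1/2}$ are at most $\delta^{1/4}$ in absolute value.

Split $[n]$ into classes of sizes $\theta_rn+O(1)$. Let $\Q$ give covariance $B_r^{[d]}$ to the $g_p$ of class $r$, and leave everything else unchanged. Then $\mathrm{KL}(\Q\,|\,\P)=nd\,(J(\mathbf B)+o(1))$. Let $W_0$ have columns $d^{-1/2}g_p\otimes y_p$, and put $W_1=((\Sigma^{[d]})^{1/2}\otimes\Id)W_0$. By Lemma \ref{l:tilt}, $\mu_{W_1^\top W_1}\to\mu[\Sigma,\mathbf B]$ in $\Q$-probability.

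The difference $W-W_1=(\Delta\otimes\Id)W_0$ is the sum of a matrix of rank at most $\sqrt\delta\,N$ and a matrix of Frobenius norm at most $\delta^{1/4}\|W_0\|_{\mathrm F}$. By \eqref{eq:mean} and Chebyshev's inequality, $\|W_0\|_{\mathrm F}^2\le K(1+I(\mu))n$ with $\Q$-probability tending to one. By \eqref{eq:pert},
\[
\Q\Bigl(\dist(\mu_M,\mu)\le K(1+I(\mu))\,\delta^{1/4}\Bigr)\to1 .
\]
For small $\delta$ this event implies $\mu_M\in O$. Then \eqref{eq:entropy} gives $\liminf\frac1{nd}\log\P(\mu_M\in O)\ge-I(\mu)-\delta$, and we let $\delta\to0$.

Finally, the lower bound and \eqref{eq:cond} with $j=0$ show that $I(\mu)>0$ for $\mu\ne\mu_*$. The upper bound with $F=\mathcal P$ gives $\inf I=0$, and this infimum is attained. Hence $I(\mu_*)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:explicit}]
The upper bound above only used pairs with $\Sigma=\Sigma_1$. So when $\Sigma_1=\Id$, the same proof gives the large deviation principle with the infimum in Definition \ref{d:rate} restricted to $\Sigma=\Id$. By uniqueness of the rate function, this restriction does not change $I$.

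For the inequality $I(\mu)\le\frac12\int\phi\dd\rho$, use in case (b) the given profile. In case (a), use one class and a matrix whose eigenvalues lie in the support of $\rho$ and approximate $\rho$.

For the converse, let $\sigma=\min(1,1/\gamma)$ and define the finite constants
\[
c_1=\inf_{y>0}\Bigl\{\frac1\gamma\int\log(1+\gamma vy)\,\nu_1(\mathrm dv)-\sigma\log y\Bigr\},\qquad
c_2=\inf_{0<a\le1}\{\phi(a)+\sigma\log a\}.
\]
For any profile $\mathbf B$ of positive definite matrices, concavity of $\tau\log$ gives $\tau\log A(a)\ge\sum_r\theta_r(\log a_r+\tau\log B_r)$. Hence
\begin{equation}\label{eq:logineq}
L_{\mu[\Id,\mathbf B]}(s)-\sigma\log s\ge c_1+c_2+\sigma\sum_r\theta_r\,\tau\log B_r\qquad(s>0).
\end{equation}
For the target law $\mu$ we claim that
\begin{equation}\label{eq:logtarget}
\limsup_{s\to\infty}\bigl(L_\mu(s)-\sigma\log s\bigr)\le c_1+c_2+\sigma\int\log x\,\rho(\mathrm dx).
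\end{equation}
In case (a), the infimum $c_1$ is the limit as $y\to\infty$. Fix $a$ in \eqref{eq:L}, let $s\to\infty$, and then optimize over $a$. In case (b), $\sigma=1$ and $c_2=-1$. Take $a_r=y/(sb_r)$ in \eqref{eq:L}, let $s\to\infty$, and then optimize over $y$. This proves \eqref{eq:logtarget}.

Now take a sequence of profiles with $J(\mathbf B)\to I(\mu)$ and $\mu[\Id,\mathbf B]\to\mu$. By \eqref{eq:mean} these laws have bounded means, so $L_{\mu[\Id,\mathbf B]}(s)\to L_\mu(s)$ for each $s$. By \eqref{eq:logineq} and \eqref{eq:logtarget},
\[
\limsup\sum_r\theta_r\,\tau\log B_r\le\int\log x\,\rho(\mathrm dx).
\]
The mean of $\mu[\Id,\mathbf B]$ is $\bar v\sum_r\theta_r\tau B_r$, and the mean of $\mu$ is $\bar v\int x\dd\rho$. So $\liminf\sum_r\theta_r\tau B_r\ge\int x\dd\rho$ by Fatou's lemma. The two inequalities give $I(\mu)\ge\frac12\int\phi\dd\rho$.
\end{proof}

\end{document}
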